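# Herding with Warm-Started Local Search Can Miss the Data Forever

Claude

*Autonomous unpublished manuscript*

## Abstract

Herding matches the moments of the data when its maximizations are exact. In practice they are replaced by a local search started at the previous pseudo-sample. We show that this can fail permanently in restricted Boltzmann machines with ±1 units. Consider any N data-cases whose mean μ satisfies ‖μ‖² ≥ C(K + log N), where K ≥ 2 is the number of hidden units and C is an absolute constant. For an open set of initial weights and a suitable initial state, herding with coordinate ascent diverges linearly and estimates μ worse than uniform noise does. With a single data-case, the failure can survive a search over a Hamming ball whose radius is almost half the number of units. With a single data-case, block ascent and a wide machine, it occurs with probability at least 1/2 − o(1) from suitably scaled Gaussian weights. Finally, restarts from the best data-case at times t₁ < t₂ < … guarantee moment matching for all models with exact imputation if and only if t_{k+1}/t_k → 1.

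## 1 Introduction

Herding [10, 11] converts data into pseudo-samples by alternating a maximization over states with an additive update of the weights. The moments of the pseudo-samples match those of the data precisely when the weights grow sublinearly. Much is known about the rate of convergence under exact maximization [1, 5], but exact maximization is intractable in general.

Welling [11] considered two substitutes. The first starts a local search at the data-case of lowest energy in every iteration, and comes with a guarantee. The second starts it at the previous pseudo-sample. This *warm-started* version has no guarantee, but it performed better in his experiments. It is supported by an appealing argument, borrowed from work on persistent Markov chains [8, 9]: the updates keep favoring states that the search neglects, so the search must eventually reach them.

The best general guarantee we know of is due to Gelfand et al. [4] (see also [3]). Using the perceptron cycling theorem [2], they show that the weights stay bounded if every pseudo-sample has energy at most the average energy of the data. This does not settle what happens when a local search is left to run unchecked.

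In this paper we show that it can be trapped forever. The updates do favor the neglected states, but they raise the barrier around the current states at a proportional rate. The data need not be designed for this purpose: under coordinate ascent, every dataset with a sufficiently large mean has an open set of trapped initial weights (section 4). For concentrated data the trap resists very large search neighborhoods (section 5). For a single data-case, a wide machine with suitably scaled random weights falls into such a trap at least about half the time (section 6). We then determine exactly how far the restarts in Welling's guaranteed algorithm can be thinned out (section 7).

The constructions use the observation of Welling and Chen [12] that herding a single binary unit produces a rotation of the circle. We freeze one layer of the machine, so that the other layer becomes a collection of independent rotations. If these are sufficiently out of phase, they keep the first layer frozen.

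## 2 Warm-Started Herding

Consider a restricted Boltzmann machine (RBM) with visible units x ∈ {±1}^D and hidden units z ∈ {±1}^K. Its *score*, or negative energy, is

$$\sum_i a_i x_i+\sum_j b_j z_j+\sum_{ij} w_{ij}x_i z_j .$$

The *field* of a unit is its coefficient in the score, which depends only on the weights and the opposite layer. A unit is *on* if it equals +1. We write **w** for the vector of all weights, x₁,…,x_N for the data and μ for their mean. Norms without a subscript are Euclidean.

Iteration t uses the weights **w**_{t−1}. It imputes z*_{nj} as the sign of the field of hidden unit j at x_n, searches for a state s_t = (x, z), and updates

$$a_i \leftarrow a_i+\mu_i-x_i,\qquad w_{ij}\leftarrow w_{ij}+\frac1N\sum_n x_{ni}z^*_{nj}-x_iz_j, \tag{1}$$

$$b_j\leftarrow b_j+\chi\Big(\frac{\kappa}{N}\sum_n z^*_{nj}-z_j\Big). \tag{2}$$

The switches χ, κ ∈ {0,1} let us treat three variants together. Standard herding has χ = κ = 1. The choice χ = 1, κ = 0 drops the driving term of the hidden biases, which is how we read the modification used in the experiments of [11]. For χ = 0 the machine has no hidden biases (b ≡ 0). Our results on RBMs cover all three unless stated otherwise.

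The search for s_t starts at s_{t−1}. We consider the following rules.

- **Coordinate ascent** makes one or more sweeps through all units in a fixed, arbitrary order, setting each unit to the sign of its field. It may be run to convergence.
- **Block ascent** is coordinate ascent in which all hidden units come first.
- **Ascent with radius R** repeatedly moves to the best state within Hamming distance R, until there is no improvement.

The average of the first T updates is (**w**_T − **w**₀)/T. We say that *moments match* if it tends to zero.

## 3 Frozen Layers

Call one layer *frozen*, index it by f, and let F be its size. Call the other layer *rotating* and index it by r. The rotating layer must have biases, so it can be the hidden layer only if χ = 1.

Fix hidden vectors z₁,…,z_N. Let M_r, M_f and M_{rf} be the driving (data) terms of Eqns. 1 and 2 when z*_n = z_n. Define

$$m_r=\frac{M_r-\sum_f M_{rf}}{F+1}\in[-1,1],$$

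and define a weight vector **W** by

$$W_r=M_r-m_r,\qquad W_{rf}=M_{rf}+m_r,\qquad W_f=M_f+1, \tag{3}$$

with W_f = 0 if the frozen layer has no biases. This is the average update when the frozen units equal −1 and the rotating units have means m_r. Note that

$$W_r-\sum_f W_{rf}=0, \tag{4}$$

so **W** then exerts no field on the rotating layer. Finally, put Λ_F = log(4NF(F+1)).

**Lemma 1:** Assume the following.

(A) Under **W**, the field of each hidden unit j at each x_n is nonzero and has sign z_{nj}.

(B) For every frozen unit f,

$$W_f+\sum_r W_{rf}m_r<-\Big(2\Lambda_F\sum_r W_{rf}^2\Big)^{1/2}.$$

Then there are an initial state and a nonempty open set of initial weights from which herding with coordinate ascent behaves as follows. The frozen units always equal −1, the rotating units are periodic with means m_r, and **w**_t = t**W** + O(1). Since (B) implies **W** ≠ 0, moments do not match.

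**Proof:** We first study an auxiliary system, in which the imputations are held at z_n and the frozen units are held at −1.

Let (F+1)u_r be the field of rotating unit r, so that its state is s_r = sign u_r. An update changes this field by

$$(M_r-s_r)-\sum_f(M_{rf}+s_r)=(F+1)(m_r-s_r).$$

Hence

$$u_r\leftarrow u_r+m_r-\operatorname{sign}u_r. \tag{5}$$

Away from 0, this maps I_r = (m_r − 1, m_r + 1) into itself, and it acts as rotation by m_r + 1 modulo 2. Since N(F+1)m_r is an integer, all orbits have the common period P = 2N(F+1). Summing Eqn. 5 over a period shows that s_r has mean m_r. It follows that **w**_t − **w**₀ − t**W** is periodic.

Draw the initial u_r independently and uniformly from I_r, and take s₀ = s₁. Almost surely no orbit meets 0. Rotations preserve the uniform distribution, so s_r has expectation m_r at every fixed time.

Now consider what coordinate ascent presents to a frozen unit f in iteration t. In the first sweep, the rotating units preceding f have their new values and the others have their old values. In later sweeps all have their new values. In either configuration the s_r are independent signs with means m_r. Hoeffding's inequality [6] gives

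$$\Pr\Big[\sum_r W_{rf}(s_r-m_r)\ge\Delta\Big]\le\exp\Big(-\frac{\Delta^2}{2\sum_r W_{rf}^2}\Big).$$

By (B), the field of f under **W** is therefore nonnegative with probability less than e^{−Λ_F} = 1/(2PF). Periodicity leaves at most 2PF events to consider. So we can fix initial values u_r for which all these fields are negative and no orbit meets 0.

Let **w**₀ be λ**W** with (F+1)u_r added to the bias of each rotating unit. By Eqn. 4 this realizes the chosen u_r for every λ. In the auxiliary system,

$$\mathbf w_t=(\lambda+t)\mathbf W+O(1),$$

with a remainder that does not depend on λ. For large λ, the finitely many strict inequalities just obtained, and those in (A), hold under every **w**_t. By induction, the actual algorithm makes the imputations z_n and never changes a frozen unit. It thus coincides with the auxiliary system.

A sufficiently small perturbation of **w**₀ changes no sign along the periodic orbits of Eqn. 5 and preserves these inequalities. This gives the open set. ∎

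## 4 Traps for General Datasets

We first freeze the hidden layer. Put ρ = (K−1)/(K+1).

**Proposition 1:** Let K ≥ 2 and consider any dataset with

$$\rho\|\mu\|^2>\chi(K+1)+\|\mu\|\sqrt{2\Lambda_K}. \tag{6}$$

There are an initial state and a nonempty open set of initial weights from which herding with coordinate ascent has linearly diverging weights and constant hidden pseudo-samples. The mean of the visible pseudo-samples converges to a vector m with

$$\|m-\mu\|\ge(1+\rho)\|\mu\|.$$

If also μ·x_n > 0 for all n, we can take m = −ρμ.

**Proof:** We need imputations that are consistent with the drift they produce. For A ⊆ {1,…,N} let

$$p=\frac{|A|}{N},\qquad v=\frac1N\sum_{n\in A}x_n,\qquad v'=\mu-v,\qquad B=\chi(K+1)\Big(\kappa p+\frac{1-\kappa}{2}\Big).$$

Choose A to maximize

$$\Phi(A)=\|v\|^2+\chi(K+1)\big(\kappa p^2+(1-\kappa)p\big).$$

The second term is largest at p = 1, so comparison with the full set gives ‖v‖ ≥ ‖μ‖. Adding n to A (upper sign) or removing it (lower sign) changes Φ by

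$$\pm\frac2N(v\cdot x_n+B)+\frac{D+\chi\kappa(K+1)}{N^2}.$$

This change cannot be positive. Therefore

$$v\cdot x_n+B>0\ \ (n\in A),\qquad v\cdot x_n+B<0\ \ (n\notin A). \tag{7}$$

Since B ≥ 0, we also obtain v·v′ ≤ 0.

Set z_{nj} = +1 for n ∈ A and z_{nj} = −1 otherwise. Then M_i = μ_i and M_{ij} = v_i − v′_i, and Eqn. 3 gives

$$m=v'-\rho v,\qquad W_{ij}=\frac{2v_i}{K+1},\qquad W_j=\frac{2B}{K+1}.$$

Under **W**, every hidden field at x is thus a positive multiple of v·x + B. Condition (A) is Eqn. 7. Condition (B) follows from

$$v\cdot m+B\le-\rho\|v\|^2+\chi(K+1)<-\|v\|\sqrt{2\Lambda_K}.$$

The last step holds because Eqn. 6 remains true when ‖μ‖ is replaced by a larger number.

Lemma 1 now applies, and μ − m = (1+ρ)v. If μ·x_n > 0 for all n, the full set already satisfies Eqn. 7, and we may use v = μ and v′ = 0. ∎

Since ρ ≥ 1/3, Eqn. 6 holds whenever ‖μ‖² ≥ C(K + log N) for an absolute constant C. Without hidden biases, ‖μ‖² ≥ C log(NK) is enough. For comparison, ‖μ‖² is of order D whenever a constant fraction of the pixels have means bounded away from zero.

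Uniform noise estimates μ with error ‖μ‖, so the pseudo-samples do strictly worse. When m = −ρμ, their average is a faded negative of the average image. In that case the hidden units are also constant across the data. This is the decoupling of the two layers that herding was expected to avoid [11, section 5].

When χ = 1, Eqn. 6 limits the number of hidden units. For wide machines we can freeze the visible layer instead.

**Proposition 2:** Let χ = 1, and put

$$\theta=\frac{\|\mu\|_1-\kappa}{D+1},\qquad \gamma=\min_i|\mu_i|-\theta.$$

Assume that θ > 0, that γ > 0, that −sign(μ) is not a data-case, and that

$$\gamma\big(\theta K-\sqrt{2K\Lambda_D}\big)>2.$$

There are an initial state and a nonempty open set of initial weights from which herding with coordinate ascent has linearly diverging weights, and every visible pseudo-sample equals −sign(μ).

**Proof:** Reversing the signs of visible units where necessary, assume all μ_i > 0. Freeze the visible layer and take all z_{nj} = +1. Every hidden unit then has m_j = −θ. Writing γ_i = μ_i − θ ≥ γ, Eqn. 3 gives

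$$W_{ij}=\gamma_i,\qquad W_j=\kappa+\theta=\sum_i\gamma_i,\qquad W_i=1+\mu_i\le2.$$

The hidden fields at x_n equal Σ_i γ_i(1 + x_{ni}), which is positive because x_n is not the all-off vector. This is (A). Condition (B) reads 1 + μ_i − γ_iθK < −γ_i√(2KΛ_D), which holds by assumption. ∎

For example, suppose the dataset is invariant under cyclic shifts of the pixels, has pixel mean μ₀ > 1/D, and does not contain the all-off image. Then θ > 0 and γ = (μ₀ + κ)/(D+1), so Proposition 2 applies to every sufficiently wide machine. For fixed μ₀, a width of order D + log N suffices.

## 5 Larger Neighborhoods

Can a more ambitious search escape? For concentrated data it may have to look very far.

**Proposition 3:** Let K ≥ 2 and R ≥ 1. Assume μ·x_n > 0 for all n and

$$2\rho\|\mu\|^2-\|\mu\|_1>2R+\chi(K+1)+\|\mu\|\sqrt{2\Lambda_K}. \tag{8}$$

There are an initial state and a nonempty open set of initial weights from which herding with ascent of radius R has linearly diverging weights, and the mean of the visible pseudo-samples converges to −ρμ.

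**Proof:** Use the auxiliary system of Lemma 1 with frozen hidden units and all z_{nj} = +1. As in Proposition 1, we have m = −ρμ and (A) holds. The hidden fields under **W** are positive multiples of μ·x + B, with B ≤ χ(K+1).

Let x^{(t)} be the visible pseudo-samples. Let X_t be the set of vectors each of whose coordinates agrees with x^{(t−1)} or with x^{(t)}. Then

$$\max_{x\in X_t}\mu\cdot x=\sum_i\xi_i,\qquad \xi_i=\max\big(\mu_ix_i^{(t-1)},\,\mu_ix_i^{(t)}\big).$$

With random initial values u_i, the ξ_i are independent and take the values ±|μ_i|. If μ_i ≠ 0, then at each time x_i = sign μ_i with probability (1 − ρ|μ_i|)/2. A union bound over the two times gives

$$\mathbb E\,\xi_i\le|\mu_i|(1-2\rho|\mu_i|).$$

By Hoeffding's inequality, a union bound over one period, and Eqn. 8, we can fix the u_i so that

$$\max_{x\in X_t}\mu\cdot x+2R+B<0\quad\text{for all }t.$$

Changing R coordinates raises μ·x by at most 2R. So for large λ, all hidden fields in iteration t are negative at every x within distance R of X_t.

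Consider a move from a state with x ∈ X_t and all hidden units off. A candidate with a hidden unit on is not the best, because turning that unit off raises the score and reduces the distance. A candidate with all hidden units off that moves a visible unit against its field is not the best, for the same reason. The search therefore stays in X_t with the hidden units off, and it ends at x^{(t)}. The rest of the proof of Lemma 1 is unchanged. ∎

For a single data-case we have ‖μ‖² = ‖μ‖₁ = D. Taking K = ⌈√D⌉, Eqn. 8 allows

$$R=\frac D2-O\big(\sqrt{D\log D}\big).$$

Each move then examines 2^{(1−o(1))D} states, and yet every pixel is wrong a fraction K/(K+1) of the time.

## 6 Random Initialization

So far we have chosen the initial weights. We now show, for the simplest dataset, that herding can find a trap by itself.

**Proposition 4:** Let N = 1. Draw all initial weights independently from 𝒩(0, σ²) and the initial visible state uniformly. Let D → ∞ with

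$$\frac{K}{D\log D}\to\infty,\qquad K\le D^{O(1)},\qquad \sigma\sqrt D\to\infty,\qquad\sigma\sqrt{\log D}\to0.$$

Then, with probability at least 1/2 − o(1), every pseudo-sample s_t with t ≥ 3 produced by herding with block ascent disagrees with the data-case in (1 − o(1))D pixels, uniformly in t.

**Proof:** By symmetry we may take the data-case to be **1** = (1,…,1). Let x⁰ be the initial visible state, let g_{ij} be the initial couplings, and let h_j(x) be the initial field of hidden unit j. Put

$$y_j=\operatorname{sign}h_j(\mathbf 1),\qquad\zeta_j=\operatorname{sign}h_j(x^0),\qquad\omega=\mathbf 1\cdot x^0 .$$

Ties have probability zero. With probability 1 − o(1), the following hold.

1. All initial weights are o(1), and all of h_j(**1**), h_j(−**1**), h_j(x⁰) are o(√D), uniformly. This follows from Gaussian tail bounds.
2. We have |ω| = o(D) and |ω| > 2 + max_j |h_j(x⁰)|. This follows from the first item and the central limit theorem.
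3. We have Σ_j y_jζ_j = o(K). Given x⁰, the terms are independent with mean (2/π) arcsin((ω+χ)/(D+χ)) = o(1).
4. At z = ζ, the initial field of every visible unit i has sign x⁰_i. Indeed, given x⁰, the terms x⁰_i g_{ij}ζ_j are independent over j, sub-Gaussian at scale σ, and have mean σ√(2/(π(D+χ))). Their total mean, of order σK/√D, dominates both the deviations O(σ√(K log D)) and the bias.

*The first three iterations.* By item 4, s₁ = (x⁰, ζ). The couplings become g_{ij} + y_j − ζ_jx⁰_i.

In iteration 2, the hidden fields at **1** are y_jD + o(D), so the imputation is again y. At x⁰ they are −ζ_jD + o(D), so z becomes −ζ. By item 3 the visible fields are then Kx⁰_i + o(K). Thus s₂ = (x⁰, −ζ). The two negative terms cancel in the couplings, leaving

$$w_{ij}=g_{ij}+2y_j .$$

In iteration 3, the hidden fields at x⁰ are h_j(x⁰) + 2y_j(ω + χκ). By item 2, z becomes sign(ω)y. Then x becomes sign(ω)**1**, and this state is stable.

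The event ω < 0 has probability 1/2 − o(1), and we assume it from now on. Reverse the sign of each hidden unit with y_j = −1, together with its weights. Then all units are off in s₃ and the imputation is **1**. In **w**₂, all couplings are 2 + o(1) and all biases are O(1).

*The initial fields are spread out.* If χ = 1, regard the visible layer as frozen (F = D). If χ = 0, regard the hidden layer as frozen (F = K). In both cases the fields of the rotating units under **w**₂ are −2F + o(F). We claim that, with probability 1 − o(1), every interval of length 2 contains only an o(1) fraction of them.

We use the Dvoretzky–Kiefer–Wolfowitz inequality [7]: the empirical distribution function of k i.i.d. variables is uniformly within ε of the true one, except with probability 2e^{−2kε²}.

- For χ = 1, the fields are −2D + 2κ + y_jh_j(−**1**). They are i.i.d. with density O(1/(σ√D)) = o(1), which proves the claim.
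- For χ = 0, the fields are −2K − Σ_j y_jg_{ij} + O(1). Here y_j is the sign of the mean of column j of (g_{ij}), which is independent of the centered column. Up to a common random shift, the sums Σ_j y_jg_{ij} are therefore distributed as i.i.d. 𝒩(0, Kσ²) variables. Since σ√K → ∞, the claim follows.

*The trap.* Hold the frozen layer off and the imputation at **1**. Each update raises the field of a rotating unit by δ, where δ = 1 + κ if χ = 1 and δ = 2 if χ = 0. If the unit is on, the update also lowers its field by 2F + 2. After τ further updates, the field of unit r is therefore

$$(\text{its field under }\mathbf w_2)+\delta\tau-(2F+2)c_r, \tag{9}$$

where c_r counts the times it has been on. This field always lies in [−2F − o(F), 2].

Since the starting fields differ by o(F), Eqn. 9 has three consequences. First, the counts c_r differ by at most 1. Second, τ ≤ 3F(c+1), where c = min_r c_r. Third, units that are on simultaneously have equal counts, so their starting fields lie in an interval of length 2. Only an o(1) fraction of the rotating units is therefore on at any time.

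The couplings of unit r equal 2 + 2c_r + o(1), so they lie between c+1 and 5(c+1).

- If χ = 0, every hidden field at a pseudo-sample is at most −(1 − o(1))(c+1)D. The hidden fields at **1** are positive because all couplings are.
- If χ = 1, every visible field is at most O(1) + 2τ − (1 − o(1))(c+1)K. This is negative because τ ≤ 3D(c+1) and K/D → ∞. A hidden field at **1** exceeds that at −**1** by 2Σ_i w_{ij} ≥ (4 − o(1))D, so it is positive.

Hence the algorithm itself keeps the frozen layer off and the imputation at **1**. At most o(D) visible units are on at any time t ≥ 3. ∎

## 7 How Often Must One Restart?

The traps above could be left by reversing all units at once. Adding this move does not restore a guarantee.

**Proposition 5:** Let D = K = 2, with data (1, −1) and (−1, 1). Run block ascent with reversals (x, z) → (−x, −z) inserted arbitrarily between sweeps. There are an initial state and a nonempty open set of initial weights from which the weights diverge linearly and no visible pseudo-sample is a data-case.

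**Proof:** Write w_{ij} = λ(−1)^{i+j} + u, a_i = α and b_j = β. Start with λ = 1, u = 1/4, α = β = 0 and all units on.

Suppose that the two units of each layer have agreed so far, and that the imputations have been z*_n = x_n. After t updates we then have λ = 1 + t, u ∈ ℤ + 1/4, α, β ∈ ℤ and |β| ≤ t. The hidden fields at the data are ±2λ + β, so the imputations persist. At the current state λ cancels from every field, and the two units of a layer have the same field, which lies in ℤ + 1/2. Block updates and reversals therefore preserve their agreement. Perturbing each initial weight by less than 1/8 changes none of these signs. ∎

We therefore return to restarts. Consider any finite model with feature vector g, where ‖g‖ ≤ G, and the standard update

$$\mathbf w_t=\mathbf w_{t-1}+\bar g_t-g(s_t),\qquad\bar g_t=\frac1N\sum_n g(x_n,z^*_{nt}),$$

with exact imputation. Call a search *monotone* if it never returns a state with a lower score than its starting state. At times 1 = t₁ < t₂ < … we start it at the completed data-case (x_n, z*_{nt}) of highest score. At all other times we start it at s_{t−1}. The guaranteed algorithm of [11] has t_k = k.

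**Proposition 6:** A restart schedule makes moments match for every such model, dataset, initialization and monotone search if and only if it is infinite and t_{k+1}/t_k → 1. Moreover, if the restarts cut the first T iterations into stretches of length at most L_T, then

$$\Big\|\frac1T\sum_{t\le T}\big(\bar g_t-g(s_t)\big)\Big\|\le\frac{2\|\mathbf w_0\|}{T}+2G\sqrt{\frac{L_T}{T}}. \tag{10}$$

**Proof:** For sufficiency we extend the norm computation of [11, Proposition 2]. Let E_t = **w**_{t−1}·(ḡ_t − g(s_t)). At a restart, E_t ≤ 0.

An update has norm at most 2G, so it changes the score of any state by at most 2G². The average imputed score of the data thus rises by at most 2G² per iteration. By monotonicity, the score of the pseudo-sample falls by at most 2G². Hence E_{t+1} ≤ E_t + 4G² between restarts. Since

$$\|\mathbf w_t\|^2\le\|\mathbf w_{t-1}\|^2+2E_t+4G^2,$$

a stretch of length ℓ raises the squared norm by at most Σ_{k=0}^{ℓ−1}(8k+4)G² = 4G²ℓ². Summing over stretches gives ‖**w**_T‖² ≤ ‖**w**₀‖² + 4G²TL_T, which implies Eqn. 10. If t_{k+1}/t_k → 1, then L_T/T → 0.

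For necessity, take three visible bits, no hidden units, and one feature that depends on the number of ones:

| number of ones | 0 | 1 | 2 | 3 |
|---|---|---|---|---|
| g | 2 | 4 | 3 | −2 |

Let the data be 000 and 111, so that ḡ_t = 0. Use ascent with radius 1 and w₀ = 1/2, so that the weight is never zero. Consider a restart at weight w.

- If w < 0, the search stays at 111 until the weight becomes positive. It then moves to a state with a single one, and the next update makes the weight negative.
- If w > 0, the search moves to a state with a single one and stays there until the weight is negative.

In either case the search next moves to 000. It stays there until the next restart, while the weight falls by 2 per iteration. At most |w|/2 + 2 iterations precede this phase. If a stretch of length ℓ ends at weight w′, we thus have

$$|w|+|w'|\ge2\ell-4.$$

So w_T/T → 0 forces the schedule to be infinite and (t_{k+1} − t_k)/t_{k+1} → 0. ∎

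For example, restarting at times that grow like exp(k/log k) is enough. This uses O(log T log log T) restarts in T iterations, in place of T. No schedule with O(log T) restarts is enough for all models, because t_{k+1}/t_k → 1 implies log t_k = o(k).

## 8 Discussion

The guarantees for herding do not extend to warm-started local search, even on the architecture for which it was proposed. Eqn. 4 shows where the usual intuition breaks down. The accumulated error exerts no force on the units that are moving, and it strengthens the force that holds the others in place.

Our results do not say that typical runs on real data fail. Propositions 1–3 choose the initialization, and Proposition 4 concerns a single data-case. The necessity half of Proposition 6 uses a model that is not an RBM. It remains open how likely a trap is under random initialization for richer datasets, and whether RBMs can manage with fewer restarts than general models.

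## References

[1] F. Bach, S. Lacoste-Julien, and G. Obozinski. On the equivalence between herding and conditional gradient algorithms. In *Proceedings of the International Conference on Machine Learning*, 2012.

[2] H.D. Block and S.A. Levin. On the boundedness of an iterative procedure for solving a system of linear inequalities. *Proceedings of the American Mathematical Society*, 26:229–235, 1970.

[3] Y. Chen and M. Welling. Herding as a learning system with edge-of-chaos dynamics. In *Perturbations, Optimization, and Statistics*. MIT Press, 2016. arXiv:1602.03014.

[4] A. Gelfand, L. van der Maaten, Y. Chen, and M. Welling. On herding and the perceptron cycling theorem. In *Advances in Neural Information Processing Systems*, pages 694–702, 2010.

[5] N. Harvey and S. Samadi. Near-optimal herding. In *Proceedings of the Conference on Learning Theory*, 2014.

[6] W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58:13–30, 1963.

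[7] P. Massart. The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Annals of Probability*, 18:1269–1283, 1990.

[8] T. Tieleman. Training restricted Boltzmann machines using approximations to the likelihood gradient. In *Proceedings of the International Conference on Machine Learning*, 2008.

[9] T. Tieleman and G.E. Hinton. Using fast weights to improve persistent contrastive divergence. In *Proceedings of the International Conference on Machine Learning*, 2009.

[10] M. Welling. Herding dynamical weights to learn. In *Proceedings of the International Conference on Machine Learning*, 2009.

[11] M. Welling. Herding dynamic weights for partially observed random field models. In *Proceedings of the Conference on Uncertainty in Artificial Intelligence*, 2009. arXiv:1205.2605.

[12] M. Welling and Y. Chen. Statistical inference using weak chaos and infinite memory. *Journal of Physics: Conference Series*, 233, 2010.
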